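\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\bi}{\bar{\imath}}
\newcommand{\bj}{\bar{\jmath}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{definition}{Definition}[section]

\title{A short proof that \(4{\times}4\) matrices can be multiplied with \(48\) non-commutative multiplications when \(2\) is invertible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas, Pernet and Sedoglavic showed in~\cite{DPS} that \(48\) multiplications suffice for the product of two \(4{\times}4\) matrices over any ring, commutative or not, in which \(2\) is invertible.
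Their algorithm is a table of coefficients, derived from the output of a computer search and checked by expansion.
\par
We prove this theorem by hand and without a table.
The identity \((1-\beta)(1+\alpha)+(1-\alpha)(1+\beta)=2\), valid for anticommuting linear maps \(\alpha\) and \(\beta\), reduces the product to sixteen copies of one problem on a \(2{\times}2\) circulant matrix.
That problem takes three multiplications.
\par
The operation counts can also be done by hand.
Over the same rings, and for \(n\) a power of \(4\), we multiply \(n{\times}n\) matrices in at most \(\frac{43}{4}n^{\log_4 48}\) operations, and in \((7+o(1))\,n^{\log_4 48}\) operations with alternative bases.
This recovers both complexity bounds given in~\cite{DPS} for this algorithm.
\end{abstract}

\section{Introduction}
Two levels of Strassen's algorithm~\cite{Strassen} multiply \(4{\times}4\) matrices with \(49\) multiplications.
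Winograd's inner product method~\cite{Winograd} takes \(48\), but it needs commuting entries and so cannot be applied to blocks.
Without commutativity, computer searches reached \(47\) in characteristic \(2\)~\cite{Fawzi} and \(48\) over the complex numbers~\cite{Kaporin,AlphaEvolve}.
Dumas, Pernet and Sedoglavic~\cite{DPS} then found a change of bases that gives the algorithm of~\cite{AlphaEvolve} rational coefficients, and makes it valid whenever \(2\) is invertible.\footnote{The hypothesis is also phrased in~\cite{DPS} as an exclusion of characteristic \(2\). As their coefficients include \(1/8\), the algorithm needs an inverse of \(2\); it is stated in this way in~\cite{DPSST}.}
\par
Since then, this change of bases has been made systematic~\cite{MSY}, and the algorithm has been placed in a one-parameter family~\cite{LWH}, made more accurate~\cite{DPSaccurate} and made cheaper~\cite{DPSST}.
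Every proof of the bound \(48\) that we know rests, in the end, on a computer-generated list of coefficients and on a check that it satisfies the \(16^{3}=4096\) equations defining the matrix product.
For Strassen's algorithm, in contrast, several conceptual proofs are available~\cite{GM,IL,IM}.
\par
We give such a proof for the bound \(48\), over every ring in which \(2\) is invertible.
It relies on no earlier result, and it accounts for the number of multiplications as \(4\cdot4\cdot3\): there are four equivalent subproblems, each has four circulant blocks, and each block takes three multiplications.
\par
The algorithm itself is not new.
We found the construction by studying the table in~\cite{DPS}, and it gives back that table after a change of bases.
Part of its structure had also been detected by computer: Agarwal~\cite[Theorem~4.3 and Proposition~4.12]{Agarwal} observed that the \(48\) terms form sixteen triples with dependent left factors, and that the sixteen terms with factors of rank two fall into four groups.
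\par
Section~\ref{sec:split} splits the left matrix into pieces, Section~\ref{sec:twelve} multiplies these pieces by vectors, and Section~\ref{sec:main} assembles the product.
These three sections are the whole proof.
Section~\ref{sec:counts} then writes the algorithm as a single formula and counts its operations.
Appendix~\ref{sec:compare} matches it with the table in~\cite{DPS}.

\section{Splitting a matrix with anticommuting involutions}\label{sec:split}
\begin{notation}
Let \(\K=\mathbb{Z}[1/2]\), and let \(\Ring\) be a ring, not necessarily commutative, in which \(2\) is invertible.
Constants from \(\K\) commute with all elements of \(\Ring\).
The inputs of our algorithms are a matrix and some vectors over \(\Ring\).
We say that the outputs are \emph{computed with \(r\) multiplications} if they are \(\K\)-linear combinations of \(r\) products \(\ell\cdot\ell'\), where \(\ell\) is a \(\K\)-linear form in the entries of the matrix and \(\ell'\) is a \(\K\)-linear form in the entries of the vectors.
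The coefficients depend neither on the inputs nor on \(\Ring\).
\par
The indices \(i,j,k,l\) lie in \(\{0,1\}\) and are added modulo \(2\).
We write \(\bi=i+1\) and \(\bj=j+1\).
\end{notation}
We start from the identity and the two real Pauli matrices,
\[
\mat{I}=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
\mat{X}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\mat{Z}=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
\]
which satisfy \(\mat{X}^2=\mat{Z}^2=\mat{I}\) and \(\mat{XZ}=-\mat{ZX}\).
They give four \(4{\times}4\) involutions:
\[
\begin{aligned}
\mat{S}_{00}&=\mat{I}\otimes\mat{X}=\begin{bmatrix}\mat{X}&0\\0&\mat{X}\end{bmatrix},&\qquad
\mat{S}_{01}&=\mat{Z}\otimes\mat{I}=\begin{bmatrix}\mat{I}&0\\0&-\mat{I}\end{bmatrix},\\
\mat{S}_{10}&=\mat{I}\otimes\mat{Z}=\begin{bmatrix}\mat{Z}&0\\0&\mat{Z}\end{bmatrix},&
\mat{S}_{11}&=\mat{X}\otimes\mat{I}=\begin{bmatrix}0&\mat{I}\\\mat{I}&0\end{bmatrix}.
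\end{aligned}
\]
The two matrices in a column of this display anticommute.
Matrices in different columns commute.
\begin{definition}\label{def:pieces}
Let \(\sigma_{ij}\) be the linear involution \(\mat{A}\mapsto\mat{S}_{ji}\,\mat{A}\,\mat{S}_{ij}\) of \(\Ring^{4\times4}\) (note the order of the indices).
The \emph{pieces} of a matrix \(\mat{A}\) are
\[
\mat{F}_{ij}=\tfrac12(1-\sigma_{i\bj})(1+\sigma_{ij})\mat{A}
\qquad\text{and}\qquad
\mat{G}_{ij}=\tfrac12(1-\sigma_{\bi j})(1+\sigma_{ij})\mat{A}.
\]
\end{definition}
\begin{lemma}\label{lem:split}
For all \(i\) and \(j\),
\[
\mat{F}_{i0}+\mat{F}_{i1}=\mat{A},\qquad
\mat{G}_{0j}+\mat{G}_{1j}=\mat{A},\qquad
\mat{F}_{i\bj}\,\mat{S}_{ij}=-\mat{S}_{ji}\,\mat{F}_{i\bj}.
\]
\end{lemma}
\begin{proof}
The maps \(\sigma_{i0}\) and \(\sigma_{i1}\) anticommute, because their left factors \(\mat{S}_{0i},\mat{S}_{1i}\) anticommute and their right factors \(\mat{S}_{i0},\mat{S}_{i1}\) commute.
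So do \(\sigma_{0j}\) and \(\sigma_{1j}\), with left and right exchanged.
Any two anticommuting linear maps satisfy
\[
(1-\beta)(1+\alpha)+(1-\alpha)(1+\beta)=2-\beta\alpha-\alpha\beta=2,
\]
and this gives the first two identities.
Finally, \((1+\sigma_{ij})(1-\sigma_{ij})=0\) implies \(\sigma_{ij}\mat{F}_{i\bj}=-\mat{F}_{i\bj}\).
Multiplying on the left by \(\mat{S}_{ji}\) gives the third identity.
\end{proof}

\section{Multiplying the pieces by vectors}\label{sec:twelve}
\subsection{Three multiplications for a circulant block}
It is classical that a \(2{\times}2\) circulant matrix can be applied to a vector with two multiplications.
We need a variant with one more.
\begin{lemma}\label{lem:three}
Let \(\mat{M}=\left[\begin{smallmatrix}d&e\\e&d\end{smallmatrix}\right]\).
Let \(\mat{M}'\) be obtained from \(\mat{M}\) by setting one row to zero, and \(\mat{M}''\) by setting one column to zero.
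For \(a,b\) in \(\Ring^2\), the two vectors \(\mat{M}'a\) and \(\mat{M}'\mat{X}a+\mat{M}''b\) can be computed together with \(3\) multiplications.
\end{lemma}
\begin{proof}
Exchanging the rows of the three matrices only permutes the outputs.
Exchanging their columns, along with the entries of \(a\) and of \(b\), leaves the outputs unchanged.
Both operations keep \(\mat{M}\) circulant, so we may assume that the first row and the first column are the ones retained.
With the products
\[
p_{+}=\tfrac12(e+d)\cdot(b_1+a_2+a_1),\qquad
p_{-}=\tfrac12(e-d)\cdot(b_1+a_2-a_1),\qquad
p_{0}=e\cdot b_1,
\]
we have
\[
\mat{M}'a=\begin{bmatrix}da_1+ea_2\\0\end{bmatrix}=\begin{bmatrix}p_++p_--p_0\\0\end{bmatrix},\qquad
\mat{M}'\mat{X}a+\mat{M}''b=\begin{bmatrix}da_2+ea_1+db_1\\eb_1\end{bmatrix}=\begin{bmatrix}p_+-p_-\\p_0\end{bmatrix}.\qedhere
\]
\end{proof}

\subsection{Twelve multiplications for a pair of pieces}
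\begin{lemma}\label{lem:twelve}
Fix \(i\) and \(j\).
For \(\mat{A}\) in \(\Ring^{4\times4}\) and \(x,y\) in \(\Ring^4\), the two vectors \(\mat{F}_{ij}x\) and \(\mat{F}_{ij}\mat{S}_{ij}x+\mat{G}_{ij}y\) can be computed together with \(12\) multiplications.
\end{lemma}
\begin{proof}
Suppose first that \(i=j=0\).
Cut \(\mat{A}\) into \(2{\times}2\) blocks \(\mat{A}^{st}\), and \(x,y\) into halves \(x^t,y^t\).
Here \(s\) and \(t\) are signs, with \(+\) for the first half and \(-\) for the second.
The maps \(\sigma_{00}\), \(\sigma_{01}\) and \(\sigma_{10}\) act block by block: they send a block \(\mat{N}\) in position \((s,t)\) to \(\mat{XNX}\), \(t\,\mat{ZN}\) and \(s\,\mat{NZ}\) respectively.
Hence the blocks \(\mat{M}_{st}=\mat{A}^{st}+\mat{X}\mat{A}^{st}\mat{X}\) of \((1+\sigma_{00})\mat{A}\) are circulant, and the blocks of \(\mat{F}_{00}\) and \(\mat{G}_{00}\) are
\[
\mat{M}'_{st}=\tfrac12(\mat{I}-t\mat{Z})\,\mat{M}_{st}
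\qquad\text{and}\qquad
\mat{M}''_{st}=\mat{M}_{st}\,\tfrac12(\mat{I}-s\mat{Z}).
\]
The first retains one row of \(\mat{M}_{st}\) and the second retains one column, in the following pattern:
\begin{equation}\label{eq:pattern}
\mat{F}_{00}=\left[\begin{array}{cc|cc}0&0&d_2&e_2\\e_1&d_1&0&0\\\hline0&0&d_4&e_4\\e_3&d_3&0&0\end{array}\right],\qquad
\mat{G}_{00}=\left[\begin{array}{cc|cc}0&e_1&0&e_2\\0&d_1&0&d_2\\\hline d_3&0&d_4&0\\e_3&0&e_4&0\end{array}\right].
\end{equation}
The halves of the required vectors are \(\sum_t\mat{M}'_{st}x^t\) and \(\sum_t(\mat{M}'_{st}\mat{X}x^t+\mat{M}''_{st}y^t)\).
Four applications of Lemma~\ref{lem:three} compute them.
\par
The other cases differ from this one by a change of bases.
Let \(\mat{H}=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]\).
It is invertible over \(\K\), and conjugation by it exchanges \(\mat{X}\) and \(\mat{Z}\).
Let \(\Gamma_{00}\) be the identity, \(\Gamma_{10}=\mat{H}\otimes\mat{H}\), \(\Gamma_{11}\) the permutation matrix that exchanges the two tensor factors, and \(\Gamma_{01}=\Gamma_{10}\Gamma_{11}\).
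Then
\[
\Gamma_{ij}^{-1}\,\mat{S}_{kl}\,\Gamma_{ij}=\mat{S}_{k+i,\,l+j}.
\]
So, for \(\widetilde{\mat{A}}=\Gamma_{ji}^{-1}\mat{A}\Gamma_{ij}\), we have \(\Gamma_{ji}^{-1}(\sigma_{kl}\mat{A})\Gamma_{ij}=\sigma_{k+i,\,l+j}\widetilde{\mat{A}}\).
As this holds for every matrix \(\mat{A}\), the pieces of \(\widetilde{\mat{A}}\) with index \(00\) are \(\Gamma_{ji}^{-1}\mat{F}_{ij}\Gamma_{ij}\) and \(\Gamma_{ji}^{-1}\mat{G}_{ij}\Gamma_{ij}\).
Also \(\mat{S}_{00}=\Gamma_{ij}^{-1}\mat{S}_{ij}\Gamma_{ij}\).
It therefore suffices to apply the first case to \(\widetilde{\mat{A}}\), \(\Gamma_{ij}^{-1}x\) and \(\Gamma_{ij}^{-1}y\), and to multiply both results by \(\Gamma_{ji}\).
\end{proof}

\section{The rational \texorpdfstring{\(\langle4{\times}4{\times}4{:}48\rangle\)}{<4x4x4:48>} algorithm}\label{sec:main}
\begin{theorem}[Dumas, Pernet and Sedoglavic~\cite{DPS}]\label{thm:main}
Over any ring in which \(2\) is invertible, commutative or not, the product of two \(4{\times}4\) matrices \(\mat{A}\) and \(\mat{B}\) can be computed with \(48\) multiplications, using only coefficients from \(\mathbb{Z}[1/2]\).
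\end{theorem}
\begin{proof}
Call the columns of \(\mat{B}\), in order, \(x_0,x_1,z_0,z_1\), and put
\begin{equation}\label{eq:y}
y_j=z_j-\mat{S}_{0j}x_0-\mat{S}_{1j}x_1.
\end{equation}
By Lemma~\ref{lem:twelve}, \(4\cdot12=48\) multiplications give all the vectors
\[
f_{ij}=\mat{F}_{ij}x_i
\qquad\text{and}\qquad
g_{ij}=\mat{F}_{ij}\mat{S}_{ij}x_i+\mat{G}_{ij}y_j.
\]
By Lemma~\ref{lem:split},
\[
g_{ij}-\mat{S}_{ji}f_{i\bj}
=(\mat{F}_{ij}+\mat{F}_{i\bj})\mat{S}_{ij}x_i+\mat{G}_{ij}y_j
=\mat{A}\mat{S}_{ij}x_i+\mat{G}_{ij}y_j.
\]
Using that lemma once more, we obtain the four columns of \(\mat{AB}\):
\begin{equation}\label{eq:out}
\sum_{j}f_{ij}=\mat{A}x_i,\qquad
\sum_{i}\bigl(g_{ij}-\mat{S}_{ji}f_{i\bj}\bigr)=\mat{A}(\mat{S}_{0j}x_0+\mat{S}_{1j}x_1+y_j)=\mat{A}z_j.
\end{equation}
The left-hand sides need no further multiplication.
\end{proof}

\section{Trilinear representation and complexity bounds}\label{sec:counts}
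The proof of Theorem~\ref{thm:main} is complete.
We now show that the same description yields the complexity bounds of~\cite{DPS}.

\subsection{Trilinear and LRP representations}
For \((s,t)=(+,+),(+,-),(-,+),(-,-)\), the block \((s,t)\) in~\eqref{eq:pattern} retains row \(2,1,4,3\) of \(\mat{F}_{00}\) and column \(2,4,1,3\) of \(\mat{G}_{00}\), respectively.
For each of the sixteen \emph{blocks} \((i,j,s,t)\), let \(u\) be the column of \(\Gamma_{ji}\) with that row number, and \(v\) the column of \(\Gamma_{ij}\) with that column number.
Note that \(\mat{S}_{\bi j}v=-sv\).
Put
\[
u'=\mat{S}_{ji}u,\qquad v'=\mat{S}_{ij}v,\qquad
d=\frac{u\T\mat{A}v+{u'}\T\mat{A}v'}{\gamma^2},\qquad
e=\frac{u\T\mat{A}v'+{u'}\T\mat{A}v}{\gamma^2},
\]
where \(\gamma=1\) if \(i=j\) and \(\gamma=4\) otherwise, so that \(\Gamma_{ij}^{-1}=\Gamma_{ij}\T/\gamma\).
The vectors \(u,u',v,v'\) are canonical basis vectors if \(i=j\), and columns of \(\mat{H}\otimes\mat{H}\) otherwise.
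The three products of the block are
\begin{equation}\label{eq:products}
p_\pm=\tfrac12(e\pm d)\cdot\bigl(v\T y_j+{v'}\T x_i\pm v\T x_i\bigr),\qquad p_0=e\cdot v\T y_j.
\end{equation}
The block contributes \(u(p_++p_--p_0)\) to \(f_{ij}\) and \(u(p_+-p_-)+u'p_0\) to \(g_{ij}\).
\par
Let \(\mat{C}\) have columns \(\xi_0,\xi_1,\zeta_0,\zeta_1\), and put \(\eta_i=\xi_i-\mat{S}_{0i}\zeta_0-\mat{S}_{1i}\zeta_1\), as in~\eqref{eq:y}.
Regard all entries as commuting indeterminates.
By~\eqref{eq:out}, the trace of \(\mat{C}\T\mat{AB}\) equals \(\sum_{i,j}\bigl((\eta_i+\mat{S}_{ji}\zeta_j)\T f_{ij}+\zeta_j\T g_{ij}\bigr)\).
Inserting the contributions of the blocks gives the whole tensor decomposition:
\begin{multline}\label{eq:trilinear}
\operatorname{Trace}(\mat{C}\T\mat{AB})=\sum_{i,j,s,t}\Bigl[\,
\sum_{\pm}\tfrac12(e\pm d)\bigl(v\T y_j+{v'}\T x_i\pm v\T x_i\bigr)\bigl(u\T\eta_i+{u'}\T\zeta_j\pm u\T\zeta_j\bigr)\\
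+e\,\bigl(-v\T y_j\bigr)\bigl(u\T\eta_i\bigr)\Bigr].
\end{multline}
As in~\cite{DPS}, let \(\mat{L}\), \(\mat{R}\) and \(\mat{P}\T\) be the \(48{\times}16\) matrices whose rows are the linear forms in \(\mat{A}\), \(\mat{B}\) and \(\mat{C}\) that occur in~\eqref{eq:trilinear}.
The vector \(u\) of the block \((i,j,s,t)\) is the vector \(v\) of the block \((j,i,t,s)\).
Hence \(\mat{R}\) and \(\mat{P}\T\) agree up to the order of rows and columns and the sign of the forms \(v\T y_j\).
A symmetry of this kind is also used in~\cite{DPSST}.
\par
Since \(\Ring\) may be a ring of matrices, the algorithm can be used recursively.
For \(n=4^m\), it applies the Kronecker powers \(\mat{L}^{\otimes m}\) and \(\mat{R}^{\otimes m}\), performs \(48^m\) multiplications, and applies \(\mat{P}^{\otimes m}\).
We count each addition, subtraction, scaling by a constant and multiplication as one operation.
If an \(a{\times}b\) matrix with \(a\neq b\) can be applied in \(c\) operations, then its \(m\)-th Kronecker power can be applied, one factor at a time, in
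\begin{equation}\label{eq:kron}
c\,(a^{m-1}+a^{m-2}b+\dots+b^{m-1})=c\,\frac{a^m-b^m}{a-b}
\end{equation}
operations.

\subsection{Straight-line program}
\begin{proposition}\label{prop:slp}
Over a ring in which \(2\) is invertible, the matrices \(\mat{L}\), \(\mat{R}\) and \(\mat{P}\) can be applied in \(104\), \(88\) and \(120\) operations.
For \(n\) a power of \(4\), two \(n{\times}n\) matrices can thus be multiplied in \(\frac{43}{4}n^{\log_4 48}-\frac{39}{4}n^2\) operations.
\end{proposition}
\begin{proof}
\emph{The matrix \(\mat{L}\).}
Each of the eight blocks with \(i=j\) takes two additions for \(d\) and \(e\), and four operations for \(\frac12(e\pm d)\).
Now let \(i\neq j\), so that
\[
\tfrac12(e\pm d)=\pm\tfrac1{32}(u\pm u')\T\mat{A}(v\pm v').
\]
The matrices \(\mat{S}_{ji}\) and \(\mat{S}_{ij}\) are diagonal.
So, once \(i\), \(j\) and the sign are fixed, each of \(u\pm u'\) and \(v\pm v'\) is supported on two fixed coordinates, where its entries are \(2\) or \(-2\).
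The four corresponding forms are therefore multiples of entries of \(\mat{HNH}\), for one \(2{\times}2\) submatrix \(\mat{N}\) of \(\mat{A}\).
They take \(8\) additions and \(4\) scalings.
One more addition per block gives \(e=\frac12(e+d)+\frac12(e-d)\).
The total is \(8\cdot6+4\cdot12+8=104\).
\par
\emph{The matrix \(\mat{R}\).}
Put \(h=v\T y_j+{v'}\T x_i\).
By~\eqref{eq:y}, we also have \(h=v\T z_j+s\,v\T x_{\bi}\).
For a block with \(i=j\), one addition thus gives \(h\), and three more give \(h\pm v\T x_i\) and \(v\T y_j=h-{v'}\T x_i\).
All entries of \(y_0\) and \(y_1\) are then known.
Next apply \(\mat{H}\otimes\mat{H}\) to \(x_0,x_1,y_0,y_1\), with \(8\) additions each.
A block with \(i\neq j\) now takes three additions, for \(h\) and \(h\pm v\T x_i\).
The total is \(8\cdot4+4\cdot8+8\cdot3=88\).
Working with \(-y_j\) in place of \(y_j\) costs the same, so this count holds for both \(\mat{R}\) and \(\mat{P}\T\).
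\par
\emph{The matrix \(\mat{P}\).}
We use the standard transposition argument~\cite[Chapter~13]{BCS}.
The program for \(\mat{P}\T\) has \(16+88\) variables, and they are read \(2\cdot88+48\) times, outputs included.
Reversing its graph gives a program for \(\mat{P}\), in which a variable that was read \(r\) times becomes a signed sum of \(r\) terms.
Every variable is read at least once with a plus sign, so this sum takes \(r-1\) operations.
The total is \((2\cdot88+48)-(16+88)=120\).
\par
The three counts add up to \(312\).
By~\eqref{eq:kron}, the cost for \(n=4^m\) is \(48^m+\frac{312}{32}(48^m-16^m)\).
\end{proof}
For comparison, the program in~\cite{DPS} has \(315\) linear operations and leading constant \(\frac{347}{32}\).

\subsection{Alternative bases}
We use the method of~\cite{KS,BS}, with the inner dimension \(47\) chosen in~\cite{DPS}.
\begin{proposition}\label{prop:alt}
Over a ring in which \(2\) is invertible, and for \(n\) a power of \(4\), two \(n{\times}n\) matrices can be multiplied in \(7n^{\log_4 48}+O(n^{\log_4 47})\) operations.
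\end{proposition}
\begin{proof}
In the terms of~\eqref{eq:trilinear} with \(i=j\), double the forms in \(\mat{B}\) and \(\mat{C}\) and divide the form in \(\mat{A}\) by \(4\).
In any block, one row of \(\mat{L}\) is still the sum of the other two.
The relation
\[
(1,1,1,1)=(2,0,0,0)+(0,2,0,0)-(1,1,-1,-1),
\]
applied to \(y_0\) and to \(\eta_0\), writes one row of \(\mat{R}\), and one row of \(\mat{P}\T\), as a signed sum of three others.
\par
Deleting one such row from each matrix gives factorizations \(\mat{L}=\mat{L}_{\mathrm{alt}}\mat{L}_{\mathrm{cob}}\), \(\mat{R}=\mat{R}_{\mathrm{alt}}\mat{R}_{\mathrm{cob}}\) and \(\mat{P}=\mat{P}_{\mathrm{cob}}\mat{P}_{\mathrm{alt}}\) with inner dimension \(47\).
The matrices \(\mat{L}_{\mathrm{alt}}\) and \(\mat{R}_{\mathrm{alt}}\) restore the deleted form in \(1\) and \(2\) operations.
The matrix \(\mat{P}_{\mathrm{alt}}\) adds one product, with signs, to three others, in \(3\) operations.
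The Kronecker powers factor in the same way.
By~\eqref{eq:kron}, the powers of the three changes of basis cost \(O(47^m)\), and the rest costs \(48^m+6(48^m-47^m)\).
\end{proof}

\section{Conclusion}
When \(2\) is invertible, the bound of \(48\) multiplications follows from one identity on anticommuting maps and one identity on \(2{\times}2\) circulant matrices.
The inverse of \(2\) cannot be removed by a change of bases: Moran, Schwartz and Yuan~\cite{MSY} showed that this algorithm has no equivalent with integer coefficients.
\par
Our operation counts are meant to be checked by hand and are not records.
Computer optimization gives the smaller leading constants \(\frac{59}{8}\) and, with alternative bases, \(\frac{17}{3}\)~\cite{DPSST}.
We have not treated the separate \(\langle3{\times}4{\times}7{:}63\rangle\) algorithm in the appendix of~\cite{DPS}, and we do not know whether it has a similar explanation.

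\appendix
\section{Correspondence with the decomposition of Dumas, Pernet and Sedoglavic}\label{sec:compare}
No proof above depends on this appendix.
In~\eqref{eq:trilinear}, replace \(\mat{A}\), \(\mat{B}\) and \(\mat{C}\) by \(\mat{U}\T\mat{A}\mat{V}\), \(\mat{V}^{-1}\mat{B}\mat{W}\) and \(\mat{U}^{-1}\mat{C}\mat{W}^{-\intercal}\), where
\[
\mat{U}=\begin{bmatrix}1&0&0&1\\1&0&0&-1\\0&1&1&0\\0&1&-1&0\end{bmatrix},\quad
\mat{V}=\begin{bmatrix}1&-1&0&0\\-1&-1&0&0\\0&0&1&-1\\0&0&1&1\end{bmatrix},\quad
\mat{W}=\begin{bmatrix}1&-1&0&0\\1&1&0&0\\0&1&1&1\\0&1&-1&1\end{bmatrix}.
\]
This substitution preserves the trace; it is an \emph{isotropy} defined over \(\K\).
A term-by-term comparison shows that it turns the products \((p_+,p_-,p_0)\) of~\eqref{eq:products} into non-zero multiples of the products in the terms \(m_1,\dots,m_{48}\) of~\cite[Section~4]{DPS}, with the following numbers:
\[
\begin{array}{c|cccc}
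(i,j)\ \backslash\ (s,t)&(+,+)&(+,-)&(-,+)&(-,-)\\\hline
(0,0)&27,47,17&30,14,4&31,2,40&42,21,34\\
(0,1)&37,23,38&10,13,44&39,7,48&43,3,15\\
(1,0)&36,8,22&41,16,12&20,11,32&18,6,19\\
(1,1)&26,1,28&46,45,35&24,29,9&5,33,25
\end{array}
\]
For example, the product \(p_+\) of the block \((0,0,+,+)\) becomes \((a_{12}+a_{22}+a_{32}+a_{42})(b_{12}+b_{13}+b_{22}+b_{23})\), as in \(m_{27}\).
\par
The products determine the rest of the decomposition, because they are linearly independent.
Indeed, for fixed \(j\), the sixteen forms \(d,e\) determine \(\mat{G}_{0j}+\mat{G}_{1j}=\mat{A}\), so they are independent.
The same holds for fixed \(i\), using \(\mat{F}_{i0}+\mat{F}_{i1}=\mat{A}\).
In a linear relation among the products, setting \(x_0=x_1=y_{\bj}=0\) therefore shows that each block contributes a multiple of \(p_++p_--p_0=d\,v\T x_i+e\,{v'}\T x_i\).
Setting instead \(x_{\bi}=0\) shows that all these multiples are zero.
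\par
Thus~\eqref{eq:trilinear} is the decomposition of~\cite{DPS} up to an isotropy over \(\K\).
Its equivalence over \(\mathbb{C}\) with the table of~\cite{AlphaEvolve} is shown in~\cite{DPS}; we neither use nor reprove that fact.
\end{document}
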